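# A 2.53-Approximation for k-Median with Running Time Independent of Data Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sampling algorithm for the metric k-Median problem whose approximation ratio is arbitrarily close to $\rho=(12+4\sqrt2)/7<2.523$, provided that each cluster of some optimal solution has at least $\epsilon n/k$ points. Its running time is polynomial in $k/\epsilon$ and independent of $n$, the size of the data set. Under the same assumption, Meyerson, O'Callaghan, and Plotkin obtained ratio $9+O(1/p)$. The main step is a polynomial-time algorithm that chooses medians among the points it is given, yet comes within $\rho+\delta$ of medians placed anywhere in the surrounding space. This also improves the best previous bound for continuous k-Median, which is about $3.47$. No algorithm with running time independent of $n$ can have a constant ratio below $2$.

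**Keywords:** clustering, sampling, sublinear, continuous k-Median

## 1. Introduction

When a data set is too large to read, it is natural to cluster a random sample. The sample will almost never contain the best medians, however. The usual analysis therefore pays twice: a factor of two for taking the medians from the sample, and another factor because clustering the sample is NP-Hard. We show that these losses need not be multiplied.

**The k-median problem.** Given a set $N$ of $n$ points with a metric $d$, we seek a set $K\subseteq N$ of at most $k$ medians minimizing $f^N(K)=\sum_{x\in N}d(x,K)$. Local search achieves ratio $3+2/p$ with swaps of size $p$ (Arya et al., 2001). Cohen-Addad et al. (2025) obtained $2+\delta$, and Buhai et al. (2026) and Byrka et al. (2026b) went below $2$. A recent preprint gives $1+2/e+\delta$ (OpenAI, 2026).

In *continuous* k-Median, the medians may lie anywhere in a metric space containing the input. A $g$-approximation for k-Median gives a $2g$-approximation for this problem, which by the last result is $2+4/e+\delta\approx3.47$. We know of no better bound in the literature. Ratios below $2$ are NP-Hard (Cohen-Addad, Karthik, & Lee, 2021). Chakrabarty, Negahbani, and Sarkar (2022) improved on the analogous reduction for several related problems, and left k-Median as their main open question.

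**Running in sublinear time.** We assume that drawing a uniform data point, evaluating a distance, flipping a biased coin, and performing an arithmetic operation each take constant time. Without further assumptions, small samples give additive guarantees (Mishra, Oblinger, & Pitt, 2001; Czumaj & Sohler, 2007).

Meyerson, O'Callaghan, and Plotkin (2004) obtained a multiplicative guarantee in time independent of $n$ by assuming that all optimal clusters have at least $\epsilon n/k$ points. Their stated ratio is about $3+2g$. This is $9+O(1/p)$ with local search, and about $6.47$ with the best current subroutine. Under the same assumption, Huang, Jiang, and Lou (2023) showed that a uniform sample determines a nearly optimal solution. In a general metric, their sample grows with the size of the space, and the medians must be sought in the whole space.

**Techniques and their sources.** As in the greedy algorithm of Jain et al. (2003), we put a price on medians and truncate distances at a growing threshold. As in Meyerson (2001), points become medians at random. The new rule is that each point pays only for its own chance of becoming a median, and spends no more than it expects to save. The analysis combines the Perron–Frobenius theorem with a fractional covering of each cluster, whose radii generalize those of Mettu and Plaxton (2003).

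To control the number of medians, we adapt to a random process the walk between two executions of Ahmadian et al. (2020) and Cohen-Addad et al. (2025). The latter paper also introduced the logarithmic number of phases and the medians with distance offsets that we use. Opening very influential points outright, to obtain concentration, appears in Byrka et al. (2026a).

The removal of surplus medians follows the general approach of Li and Svensson (2016) and Cohen-Addad et al. (2025). It uses well-separated pairs of medians (Cohen-Addad, Klein, & Mathieu, 2019; Fichtenberger et al., 2021) and sampling in proportion to distance (Arthur & Vassilvitskii, 2007).

**Overview.** Section 2 records two standard facts, and Section 3 summarizes our results. Section 4 gives the algorithm and its analysis. Section 5 notes a simpler algorithm for small $k$, and Section 6 gives the lower bound.

## 2. Preliminaries

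**Restricting the median set.**

**Fact 2.1.** *For any finite multiset $X$ and any $k$-point set $O$ in a metric space, some $K\subseteq X$ with $|K|\le k$ has $f^X(K)\le2f^X(O)$.*

This follows by moving each member of $O$ to its nearest point of $X$. With the local search of Arya et al. (2001), we can therefore find in polynomial time a set $L\subseteq X$ of at most $k$ points with $f^X(L)\le12f^X(O)$. This is our only clustering subroutine.

**Conditioning on an unlikely event.**

**Fact 2.2.** *Suppose a random process flips a bounded number of coins $I_a\in\{0,1\}$. Suppose the success probability $p_a$ and a number $\xi_a$ are determined before coin $a$ is flipped, and $|\xi_a|\le\Lambda\lambda$ for constants $\Lambda\ge1$ and $\lambda>0$. Then for any event $\mathcal E$ of positive probability and any $0<\zeta\le1$,*
$$E\Big[\sum_a\xi_a(I_a-p_a)\,\Big|\,\mathcal E\Big]\le\zeta\lambda\,E\Big[\sum_ap_a\,\Big|\,\mathcal E\Big]+\frac{\Lambda^2\lambda}{\zeta}\ln\frac1{\Pr[\mathcal E]}.$$

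**Proof:** Let $\mu=\zeta/(\Lambda^2\lambda)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the expectation of $e^{\mu\xi_a(I_a-p_a)}$ given the past is at most $e^{\mu\zeta\lambda p_a}$. Thus $Y=\sum\xi_a(I_a-p_a)-\zeta\lambda\sum p_a$ has $E[e^{\mu Y}]\le1$, and so $E[e^{\mu Y}\mid\mathcal E]\le1/\Pr[\mathcal E]$. Apply Jensen's Inequality. □

## 3. Our results

Throughout,
$$\rho=2+\frac1{1/2+\sqrt2}=\frac{12+4\sqrt2}{7}.$$

Our main result is Theorem 3. Fix $\delta>0$, and suppose that every cluster of some optimal solution has at least $\epsilon n/k$ points. With probability at least $1-\delta$ we find a $(\rho+\delta)$-approximation, in time polynomial in $k/\epsilon$. The degree of the polynomial depends on $\delta$ and is large. The sample is larger than that of Meyerson et al. by a factor of about $k$.

The main ingredient is Theorem 2, a polynomial-time $(\rho+\delta)$-approximation for continuous k-Median that needs no assumption on cluster sizes. When all input points are candidates, k-Median is NP-Hard to approximate below $1+1/e$ (see Anand & Lee, 2024). Hence, unless P = NP, no improvement of the subroutine can bring the usual bound $2g$ below $2+2/e\approx2.736$. Our ratio is below this barrier. We do not close the remaining gap between $2$ and $\rho$.

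## 4. k-Median algorithm

Most of the work is in clustering the sample. Section 4.2 proves the inequality that determines $\rho$. Sections 4.3 through 4.5 achieve this ratio with slightly too many medians, and Section 4.6 removes the surplus. Section 4.7 passes from the sample to the data set.

### 4.1. Notation

*Definition 1.* $X$ is a multiset of $s\ge2$ points, and $\mathrm{cost}(K)=f^X(K)$. We write $(x)_+=\max(x,0)$. We take $1/\delta$ to be a sufficiently large integer. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$. It suffices to prove each theorem with $O(\delta)$ in place of $\delta$.

*Definition 2.* A *cluster* is a set $C\subseteq X$ with numbers $d_j\ge0$ such that $d(i,j)\le d_i+d_j$ for all $i,j\in C$. Distances to any one point have this property. Let $D(C)=\sum_{j\in C}d_j$.

*Definition 3.* Fix a price $\lambda>0$. A *group* in $C$ is a probability vector $\pi$ on $C$. Let
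$$d(\pi)=\sum_j\pi_jd_j,\qquad\theta(\pi)=\max_{i:\,\pi_i>0}(d_i+\lambda\pi_i),\qquad\Gamma=\min_\pi\big(\theta(\pi)+2d(\pi)\big).$$
The minimum is attained because $\theta$ is lower semicontinuous.

To see the purpose of $\theta$, suppose a point in the support of $\pi$ becomes a median and pays $\lambda$ for it. The $\pi$-weighted average of distance plus payment is then at most $\theta(\pi)+d(\pi)$.

### 4.2. Covering a cluster by groups

**Lemma 1.** *Suppose the reals $a_j$, $j\in C$, are all at most $\Gamma$, and $\sum_j\pi_ja_j\le\theta(\pi)$ for every group $\pi$. Then $\sum_ja_j\le\lambda+(\rho-1)D(C)$.*

**Proof:** Scale so that $\lambda=1$. We bound $\sum(a_j-d_j)$, so we may ignore points with $d_j\ge\Gamma$. Lay out the others as unit intervals in nonincreasing order of $d_j$, and regard $a$ and $d$ as step functions. Any probability density $\pi\le(\theta-d)_+$ induces a group, and hence satisfies
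$$\int\pi a\le\theta,\qquad\Gamma\le\theta+2\int\pi d.\tag{1}$$

Let $\mu_0=\Gamma$, and cut the layout into consecutive pieces $I_1,\dots,I_p$. Piece $I_i$ is chosen so that $\int_{I_i}(\mu_{i-1}-d)=1$, and $\mu_i$ is the mean of $d$ on $I_i$. When the integral over all that remains is some $\varphi\le1$, the remainder is the last piece. Thus $|I_i|(\mu_{i-1}-\mu_i)=1$ for $i<p$.

*An upper bound on $\int a$.* Let $a^{(i)}=\min(a,\mu_{i-1})$. For $i<p$, let $A$ be the set to the right of $I_i$ on which $a^{(i)}>\mu_i$. We claim that
$$\int_A(a^{(i)}-\mu_i)\le\int_{I_i}(\mu_{i-1}-a^{(i)}).\tag{2}$$
Choose $\theta$ so that $\pi=(\theta-d)_+$, restricted to $I_i\cup A$, has integral $1$. Let $d^*$ be the least value of $d$ on the interior of $I_i$. If $\theta\le d^*$, then $\pi$ is supported on $A$, and (1) gives $\theta>\mu_i\ge d^*$, a contradiction. So $\theta>d^*$. By (1),
$$\theta-\mu_i\ge\int_A\pi\,(a^{(i)}-\mu_i)+(\mu_{i-1}-\mu_i)\int_{I_i}\pi-\int_{I_i}\pi\,(\mu_{i-1}-a^{(i)}).$$
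The middle term is at least $\theta-\mu_i$, because $\int_{I_i}\pi\ge|I_i|(\theta-\mu_i)$. Also $\pi\ge\theta-d^*$ on $A$ and $\pi\le\theta-d^*$ on $I_i$. This proves (2).

Applying (2) for $i=1,\dots,p-1$ gives $\int a\le\sum_i\mu_{i-1}|I_i|$. That is,
$$\int(a-d)\le p-1+\varphi.$$
If $\varphi=0$, discard the last piece, so that $p$ drops by one and $\varphi$ becomes $1$. If $p\le1$ we are done. Otherwise it suffices to show that $\int d\ge(p-2+\varphi)(\frac12+\sqrt2)$.

*A lower bound on $\int d$.* Put
$$z=\mu_{p-1},\quad h=\mu_{p-2}-z,\quad g=z-\mu_p,\quad Y=\mu_0-\mu_{p-2}.$$
The last two pieces have lengths $1/h$ and $m=\varphi/g$. Let $q=m(g+h)/(1+mh)\le1$ and $\theta=z+(1-q)h$. The integrals of $\theta-d$ over these two pieces are $1-q$ and $q$.

On each of the two pieces, scale $(\theta-d)_+$ down so that it has the corresponding integral. The resulting density favors smaller values of $d$ within each piece, so $\int\pi d\le z-qg$. Since $\Gamma=Y+z+h$, inequality (1) gives
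$$2z\ge Y+q(h+2g).$$
The integral of $d$ over the last two pieces is therefore
$$\frac zh(1+mh)-\varphi\ \ge\ \frac Y{2h}+\varphi\Big(\frac12+\frac h{2g}+\frac gh\Big)\ \ge\ \frac Y{2h}+\varphi\Big(\frac12+\sqrt2\Big).$$
If $r=p-2>0$, then by Cauchy–Schwarz and $z\ge Y/2$, the other pieces contribute
$$\sum_{i\le r}\frac{\mu_i}{\mu_{i-1}-\mu_i}\ \ge\ \frac{r^2(z+h)}Y\ \ge\ \frac r2+\frac{r^2h}Y.$$
Finally, $Y/(2h)+r^2h/Y\ge\sqrt2\,r$. □

**Lemma 2.** *There are nonnegative weights $w_\pi$ on finitely many groups, and $w_j$ on points, such that $w_j+\sum_\pi w_\pi\pi_j=1$ for all $j\in C$ and*
$$\sum_\pi w_\pi\big(\theta(\pi)+d(\pi)\big)+\sum_jw_j(\Gamma+d_j)\le\lambda+\rho D(C).$$

**Proof:** For each nonempty $C'\subseteq C$, consider the pairs $(\pi,\theta)$ with $\pi$ supported in $C'$ and $\theta\ge d_i+\lambda\pi_i$ for all $i\in C'$. They form a polyhedron. The group constraints at the vertices of these polyhedra imply all the others, so maximizing $\sum a_j$ in Lemma 1 is a finite linear program with free variables. Its dual gives weights satisfying the stated equations, with $\sum w_\pi\theta(\pi)+\Gamma\sum w_j\le\lambda+(\rho-1)D(C)$. The remaining terms sum to $D(C)$. □

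### 4.3. Generation of medians

Until the end of Section 4.5, we are given a set $P\subseteq X$ of medians already chosen, an integer $\kappa\ge0$, and a number $U>0$. We are promised that some unknown set $O'$ of at most $\kappa$ points of the surrounding space has
$$\mathrm{val}:=\sum_{j\in X}\min\big(d(j,P),\rho\,d(j,O')\big)\le U.$$
We will add at most $\hat k=\lfloor(1+c_1\delta)\kappa+c_2\log s\rfloor$ medians, where $c_1=O(1)$ and $c_2=O_\delta(1)$ are chosen later. Assume $\hat k<s$, since otherwise we can add all of $X$.

Set $\eta=\delta^2$, $M=\delta^{-3}$, $J=\delta^{-6}$, and $B=\delta^{-7}$. The *thresholds* $t$ start at $t_{\min}=\delta U/s$ and grow by factors of $1+\delta$, up to the first value $t_{\max}\ge2U$. Each threshold has a *stage*, consisting of one *greedy round* followed by $J$ *sampling rounds*. There are $R=O_\delta(\log s)$ rounds in all. Let $\gamma=\delta t_{\min}/(2R)$.

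A *state* consists of a price $\lambda'$, a set $F\subseteq X$, and a vector $b$. Initially $F=\emptyset$ and $b_j=\min(t_{\max},d(j,P))$. *Adding $W$ with offset $u\ge0$* replaces $F$ by $F\cup W$ and $b_j$ by $\min(b_j,u+d(j,W))$. The offset is $0$ unless specified. Every state satisfies
$$|b_i-b_j|\le d(i,j),\qquad b_j\ge\min\big(t_{\max},d(j,P\cup F)\big).$$
At threshold $t$, the *saving* that a set $W$ offers to $j$ is
$$\big(\min(t,b_j)-\max(\delta t,d(j,W))\big)_+.$$

Algorithm **Block** (for a given state and round)

1. In a greedy round, work on a copy of the state. While some point offers total savings above $M\lambda'$, add it. Return the set of added points.
2. In a sampling round, let a *$z$-block* be a random set containing each $j$ independently with probability $z_j/B$. Let $\Phi_j(z)$ be the expected saving offered to $j$ by the union of $B$ independent $z$-blocks.
   - Start with $z_j=\eta\min(1,t/\lambda')$ if $b_j>\delta t$, and $z_j=0$ otherwise.
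   - While some $j$ has $\lambda'z_j>\Phi_j(z)+\gamma$, lower $z_j$ by $\gamma/\lambda'$.
   - Return a $z$-block.

Ties are broken by a fixed order. For $b_j>\delta t$ we have
$$\Phi_j(z)=\int_{\delta t}^{\min(t,b_j)}\Big(1-\prod_{i:\,d(i,j)\le u}(1-z_i/B)^B\Big)\,du.\tag{3}$$
Step 2 makes at most $st/\gamma$ updates, so **Block** takes polynomial time. The *basic process* adds $B$ independent outputs of **Block** in every round.

The next lemma shows that a poorly served group has a fair chance of opening a median of its own.

*Definition 4.* A group $\pi$, with $\theta(\pi)$ computed at price $\lambda$, is *ripe* for $b$ and $t$ if
$$\sum_j\pi_j\min(t,b_j)\ge d(\pi)+(1+\delta)\theta(\pi)+\delta t.$$

**Lemma 3.** *If $\pi$ is ripe in a state with price $\lambda'\le\lambda$, then the final vector $z$ of Step 2 has total weight at least $\eta$ on the support of $\pi$.*

**Proof:** For $i,j$ in the support, let $A_{ji}$ be the saving that $\{i\}$ offers to $j$. Then $A_{ji}\ge\min(t,b_j)-d_j-d_i-\delta t$, so
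$$\sum_j\pi_jA_{ji}\ge(1+\delta)\theta(\pi)-d_i\ge(1+\delta)\lambda'\pi_i.$$
The nonnegative matrix $A$ thus has spectral radius at least $(1+\delta)\lambda'$. By the Perron–Frobenius theorem, some probability vector $v$ on the support has $Av\ge(1+\delta)\lambda'v$. In particular $v_j\le t/\lambda'$, and $v_j=0$ if $b_j\le\delta t$. So $z^*=\eta v$ is at most the initial $z$.

Consider the coins of $B$ independent $z^*$-blocks. With probability at least $(1-\eta)z_i^*$, exactly one succeeds and it belongs to $i$. Hence $\Phi_j(z^*)\ge(1-\eta)(Az^*)_j\ge\lambda'z_j^*$ on the support. Since $\Phi$ is nonnegative and monotone, every update preserves $z\ge z^*$. □

### 4.4. Steering the number of medians

The number of medians chosen by the basic process need not be concentrated. We therefore keep two nearly identical states, one likely to end with few medians and the other with many.

Use the prices $\lambda_i=(1+\delta)^it_{\min}$, from $i=0$ up to the first price above $2st_{\max}$. A final state is *small* if $|F|\le\hat k$ and its price is not $\lambda_0$. For a state $\sigma$ between rounds, let $V(\sigma)$ be the probability that the remaining rounds of the basic process lead to a small state.

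The initial state with price $\lambda_0$ has $V=0$. At the highest price, greedy rounds add nothing, and $\lambda'z_j\le t\sum_iz_i+\gamma$ implies $\sum_jz_j\le\gamma/t_{\max}\le1/(2R)$. That initial state therefore has $V\ge1/2$. So for some $i$, the initial state has $V\ge1/2$ at price $\lambda_i$ and $V<1/2$ at price $\lambda_{i-1}$. We run the following algorithm for every $i$, and analyze this one, writing $\lambda=\lambda_i$.

Algorithm **Steer**

Let $\sigma,\sigma'$ be the initial states with prices $\lambda_i,\lambda_{i-1}$. In each round:

1. Use **Block** independently to draw $W_1,\dots,W_B$ for $\sigma$ and $W_{B+1},\dots,W_{2B}$ for $\sigma'$. For $0\le h\le B$, *window $h$* consists of $W_{h+1},\dots,W_{h+B}$.
2. Form a path of states. It begins with $\sigma$ plus window $0$, followed by $\sigma'$ plus window $0$. For $h=0,\dots,B-1$, it moves from $\sigma'$ plus window $h$ to $\sigma'$ plus window $h+1$ as follows, with offsets changing in steps of at most $\gamma$.
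   - Add $W_{h+B+1}$ with an offset falling from $t_{\max}$ to $0$.
   - Raise the offset of $W_{h+1}$ from $0$ to $t_{\max}$, and drop that block.
3. By simulation, estimate $V$ at every state of the path, so that with probability at least $7/8$ all errors are at most $0.1$.
4. If the first estimate is at most $1/2$, set both $\sigma$ and $\sigma'$ to the first state. If all estimates exceed $1/2$, set both to the last state. Otherwise set them to consecutive states whose estimates are above $1/2$ and at most $1/2$, respectively.

After the last round, return the set $F$ of $\sigma$.

The vectors of the two held states always differ by at most $\gamma$ in each coordinate. In each round the two new states also *share a window*: both contain it with offset $0$, and anything else they add lies in a block adjacent to it. We fix one such window for each choice in Step 4.

**Lemma 4.** *There is a fixed sequence $h_1,\dots,h_R$ such that the following event $\mathcal E$ has probability $s^{-O_\delta(1)}$: the shared window in each round $r$ is $h_r$, and at the end $\sigma$ is small and $\sigma'$ is not.*

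**Proof:** Let $\psi=V(\sigma)(1-V(\sigma'))$, which is initially at least $1/4$. The ends of the path are independent steps of the basic process from $\sigma$ and $\sigma'$. Thus $V(\text{first})(1-V(\text{last}))$ has expectation $\psi$. If the estimates are accurate, the new $\psi$ is at least $0.16$ times this product in each case of Step 4. So $E[\psi]$ falls by a factor of at most $8$ per round.

At the end, $\psi$ is the indicator that $\sigma$ is small and $\sigma'$ is not. There are $(B+1)^R$ sequences of windows, so one of them gives probability at least $\frac14(8(B+1))^{-R}$. □

### 4.5. Cost of the steered solution

Let $\hat b$ be the coordinatewise minimum of the vectors of all states held so far, and let $\beta$ be its final value. Then $|\hat b_i-\hat b_j|\le d(i,j)$. Each held vector lies between $\hat b$ and $\hat b+\gamma$. This follows by induction, since each new vector is at most one of the two old ones and is within $\gamma$ of the other new one.

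Let $\tau_j$ be the largest value of $\min(t,\hat b_j)$ at the start of a round, and let $\tau=\sum_j\tau_j$. In a sampling round $r$, let $Z_j^r$ count the blocks of window $h_r$ that contain $j$. Let $S_j^r$ be the saving this window offers to $j$, measured against $\hat b$ at the start of the round. Sums over $r$ range over sampling rounds.

We expose coins one at a time. All sums below are stopped after the first round whose shared window differs from $h_r$, which has no effect on $\mathcal E$. Until then, each round lowers $\hat b_j$ to at most the distance from $j$ to the window. So on $\mathcal E$, for every round $r_0$,
$$\beta_j+\sum_{r>r_0}S_j^r\le\big(\hat b_j\text{ after round }r_0\big),\qquad\beta_j+\sum_rS_j^r\le\tau_j.\tag{4}$$
For the second inequality, apply the first to the earliest round with a positive saving, if there is one.

Every window of a greedy round contains the greedy block of a held state, and $\hat b$ is at most that state's vector. Hence, for the rest of the stage,
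$$\text{no single point offers total savings above }M\lambda\text{ against }\hat b.\tag{5}$$

*Definition 5.* $E^*$ denotes expectation conditional on $\mathcal E$. A random quantity is *negligible* if its $E^*$ is at most $O(\delta)(\lambda\kappa+U+E^*\tau)+O_\delta(\lambda\log s)$.

**Fairness of the payments.** We first show that conditioning on $\mathcal E$ changes little.

**Lemma 5.** *The following are negligible:*

1. *any sum $\sum\xi_a(I_a-p_a)$ over the coins of the blocks drawn in Step 1 of* **Steer**, *where $\xi_a$ is determined before its coin and $|\xi_a|=O_\delta(\lambda)$;*
2. *$\lambda$ times the number of points in greedy blocks and in sampling blocks adjacent to the windows $h_r$;*
3. *$\sum_{r,j}y_j^r(\lambda Z_j^r-S_j^r)$, where $y_j^r\in[0,1]$ is determined before round $r$.*

**Proof:** Call $j$ *awake* in a stage if $\hat b_j>\delta t/2$ at its start. Only awake points can have positive savings or positive $z_j$ in a held state. An awake point has $t<2\tau_j/\delta$. If $n_t$ points are awake at threshold $t$, a geometric sum gives $\sum_tt\,n_t\le3\tau/\delta^2$.

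A greedy block has at most $2tn_t/(M\lambda)$ points, and each stage has at most two distinct greedy blocks. Their total size is thus at most $12\delta\tau/\lambda$.

The coins of one sampling block have total probability at most $2\eta tn_t/(B\lambda)$. Summed over all rounds, this is at most $6\delta\tau/\lambda$ for one block per round, and at most $12\delta^{-6}\tau/\lambda$ for all $2B$ blocks. Fact 2.2 with $\zeta=\delta^7$ proves the first claim. Applying that claim to the adjacent blocks proves the second.

Let $z,z'$ be the rate vectors of the held states, and let $h=h_r$. Suppose a $z$-block misses a given ball with probability $q$, and a $z'$-block with probability $q'$. The window misses the ball with probability
$$q^{B-h}q'^h\le(1-h/B)q^B+(h/B)q'^B.$$
Given the past, $E[Z_j^r]=(1-h/B)z_j+(h/B)z'_j$. So (3) and the stopping rule of **Block** give
$$\lambda E[Z_j^r]\le(1+\delta)\big(E[S_j^r]+2\gamma\big).$$

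By (5), changing one coin changes $\sum_jy_j^r(\lambda Z_j^r-(1+\delta)S_j^r)$ by at most $(2M+1)\lambda$. The coins of a round are independent given the past. The deviation of this sum from its conditional mean, written as a Doob martingale, therefore has the form in the first claim. The remaining terms total at most $\delta\tau+4\gamma sR\le\delta\tau+2\delta^2U$. □

**Comparison with the unknown medians.** Let $X'$ be the set of points with $\rho\,d(j,O')<d(j,P)$, and assign each to its nearest member of $O'$. We divide $X'$ into clusters as follows.

- A point at distance more than $\lambda$ forms a cluster by itself, with $d_j=0$.
- Every other point has $d_j=d(j,O')$. Those assigned to one member of $O'$ are split into clusters with $D(C)\le2\lambda/\delta$, all but one of which have $D(C)\ge\lambda/\delta$.

It follows that
$$\sum_{j\notin X'}d(j,P)+\sum_C\big(\lambda+\rho D(C)\big)\le\lambda\kappa+\mathrm{val}+\delta U.\tag{6}$$
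In each cluster, fix the weights of Lemma 2 and a group $\pi^*$ attaining $\Gamma$. For $j\notin X'$ put $w_j=1$, and note that $\tau_j\le d(j,P)$.

A group is *hit* by the first successful coin, in the windows $h_r$, that belongs to a point of its support. It *fails* if, at the end of some stage, it is ripe for $\hat b$ and has not been hit.

**Lemma 6.** *Let $C$ be a cluster with $m$ points, let $\bar d=D(C)/m$, and let $\bar\tau_j=16M\lambda/m+32\bar d+4d_j$. On $\mathcal E$, for all $j\in C$ and all groups $\pi$ in $C$:*

1. *$\tau_j\le t_{\min}+\bar\tau_j$.*
2. *If $\pi^*$ does not fail, then $\tau_j\le t_{\min}+(1+5\delta)(\Gamma+d_j)$.*
3. *If $\pi$ is never hit and does not fail, then $\sum_l\pi_l\beta_l\le t_{\min}+(1+7\delta)(\theta(\pi)+d(\pi))$.*

**Proof:** If every stage that ends with $\hat b_j>t$ has $t\le x$, then $\tau_j\le t_{\min}+(1+\delta)x$. So consider the end of such a stage. There $\min(t,\hat b_l)\ge t-d_j-d_l$ for all $l\in C$.

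At least $m/2$ points have $d_l\le2\bar d$. If $t\ge2d_j+4\bar d$, any one of them offers total savings of at least $(m/2)(t/4-4\bar d)$. By (5), we have $t\le8M\lambda/m+16\bar d+2d_j$ in all cases. This proves the first claim.

If $\pi^*$ has been hit, then $t<\hat b_j\le d_j+\theta(\pi^*)$. If it has not been hit and does not fail, it is not ripe, so $(1-\delta)t<d_j+2d(\pi^*)+(1+\delta)\theta(\pi^*)$. This proves the second claim.

For the third, write $\theta=\theta(\pi)$. Let $t$ be the first threshold that is at least $5\theta$, or $t_{\max}$ if there is none. Then $t\le t_{\min}+6\theta$. The group is not ripe at the end of that stage, so
$$\sum_l\pi_l\min(t,\beta_l)<d(\pi)+(1+\delta)\theta+\delta t.$$
Points of the support have $d_l\le\theta$. If one of them had $\beta_l>t$, then $t<t_{\max}$, so $t\ge5\theta$, and the left side would be at least $t-2\theta$. This contradicts the inequality. The left side therefore equals $\sum_l\pi_l\beta_l$, and the claim follows. □

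**Lemma 7.** *The following quantity is negligible:*
$$\mathrm{FAIL}=\sum_C\Big(\mathbf 1[\pi^*\text{ fails}]\sum_j\bar\tau_j+\sum_\pi w_\pi\mathbf 1[\pi\text{ fails}]\sum_j\pi_j\bar\tau_j\Big).$$
*Moreover, $E^*\tau=O(\lambda\kappa+U)+O_\delta(\lambda\log s)$.*

**Proof:** Write $\mathrm{FAIL}=\sum_\pi q_\pi\mathbf 1[\pi\text{ fails}]$. The coefficients in one cluster sum to $O(M\lambda+D(C))=O_\delta(\lambda)$. By (6), all of them sum to $O(M)(\lambda\kappa+U)$.

Let $H_\pi$ be the total probability of the window coins of the support of $\pi$, up to and including the hit, if any. A failing group is ripe throughout the $J$ sampling rounds of some stage, for $\hat b$ and hence for both held states. By Lemma 3 it has $H_\pi\ge\eta J=\delta^{-4}$. Thus
$$\mathrm{FAIL}\le\delta^4\sum_\pi q_\pi+\delta^4\sum_\pi q_\pi\big(H_\pi-\mathbf 1[\pi\text{ is hit}]\big).$$
The first term is $O(\delta)(\lambda\kappa+U)$. The second is negligible by Lemma 5(1).

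The uniform group on the points with $d_l\le2\bar d$ shows that $m\Gamma\le2\lambda+6D(C)$. So Lemma 6 and (6) give $\tau\le O(\lambda\kappa+U)+\mathrm{FAIL}$. Take $E^*$ and absorb the term $O(\delta)E^*\tau$ into the left side. □

**Theorem 1.** *For fixed $\delta>0$ there is a polynomial-time algorithm that, given $X,P,\kappa,U$ with $\mathrm{val}\le U$, finds with probability at least $1/2$ a set $F\subseteq X$ such that*
$$|F|\le(1+\delta)\kappa+O_\delta(\log s),\qquad\mathrm{cost}(P\cup F)\le\mathrm{val}+\delta U.$$

**Proof:** Charge each point $\alpha_j=\beta_j+\lambda\sum_rZ_j^r$. We split the total as
$$\sum_j\alpha_j=\sum_jw_j\alpha_j+\sum_\pi w_\pi\sum_j\pi_j\alpha_j.$$
In the first sum, (4) gives $\alpha_j\le\tau_j+\sum_r(\lambda Z_j^r-S_j^r)$, and Lemma 6 bounds $\tau_j$ for $j\in X'$. A group that is never hit has $\alpha_j=\beta_j$ on its support. We bound it by Lemma 6(3), or by Lemma 6(1) if it fails.

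Suppose $\pi$ is hit in round $r_0$ by a coin of $i$. After that round, $\hat b_j\le d_i+d_j$ on the support. Using (4) and $d_i+\lambda\pi_i\le\theta(\pi)$,
$$\sum_j\pi_j\alpha_j\le\theta(\pi)+d(\pi)+\Big(\lambda\sum_j\pi_jZ_j^{r_0}-\lambda\pi_i\Big)+\sum_{r>r_0}\sum_j\pi_j(\lambda Z_j^r-S_j^r).$$

The term in large parentheses counts successful coins later in the round of the hit. Its $w_\pi$-weighted total has the form $\sum\xi_aI_a$, where $\xi_a\in[0,\lambda]$ is determined before coin $a$. The coins of $j$ in any one window have total probability at most $2\eta t/\lambda\le4\delta\tau_j/\lambda$ if $j$ is awake, and $0$ otherwise. Since $\sum_\pi w_\pi\pi_j\le1$, we get $\sum\xi_ap_a\le4\delta\tau$. This total is therefore negligible by Lemma 5(1).

Altogether, $\lambda Z_j^r-S_j^r$ has coefficient $w_j+\sum w_\pi\pi_j\le1$, where the sum is over groups hit before round $r$. These terms are negligible by Lemma 5(3). Lemmas 2, 6, and 7 and inequality (6) now show that $\sum_j\alpha_j-\lambda\kappa-\mathrm{val}$ is negligible.

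On $\mathcal E$, the state $\sigma'$ is not small. Either it has more than $\hat k$ medians, or $\lambda=\lambda_1$ and $\lambda\hat k\le2\delta U$. In both cases, Lemma 5(2) shows that $\lambda\hat k-\lambda\sum_{r,j}Z_j^r$ is negligible. Adding, and using the bound on $E^*\tau$,
$$E^*\sum_j\beta_j\le\mathrm{val}+O(\delta)U+\lambda\big((1+O(\delta))\kappa+O_\delta(\log s)-\hat k\big).$$
None of these constants depends on $\hat k$, so we can choose $c_1$ and $c_2$ to make the last term nonpositive.

By Markov's Inequality, with probability at least $\delta/3$ given $\mathcal E$, the entries of the vector of $\sigma$ sum to at most $\mathrm{val}+O(\delta)U$. This is less than $t_{\max}$, so those entries bound the true distances to $P\cup F$. Also $|F|\le\hat k$, because $\sigma$ is small. By Lemma 4, polynomially many runs of **Steer** suffice. We keep the cheapest output of size at most $\hat k$. □

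### 4.6. Removal of the surplus medians

Let $O$ be any set of $k$ points of the surrounding space, and let $\mathrm{OPT}=\mathrm{cost}(O)$. The plan is to fix most medians in advance, and to free enough of the others to pay for the surplus in Theorem 1.

Fact 2.1 handles $k=1$. We may assume that $k\ge2$, that $X$ has more than $k$ distinct points, and that the set $L$ of Section 2 has exactly $k$. We may also assume $\mathrm{OPT}\le\mathrm{cost}(L)\le12\,\mathrm{OPT}$, since otherwise $L$ is good enough.

*Definition 6.* For $x\in L$, let $\Delta_x=d(x,L\setminus\{x\})$. Call $x$ *anchored* if $d(x,O)\le\Delta_x/40$, and let $u$ be the number of members of $L$ that are not anchored. Call $o\in O$ *good*, with *partner* $x$, if $d(o,x)\le\Delta_x/40$ and no other member of $O$ is at distance less than $\Delta_x/2$ from $x$.

The open balls of radius $\Delta_x/2$ are disjoint. So at most $u$ anchored medians have a second member of $O$ in their ball, and at most $2u$ members of $O$ are not good. We will twice use the fact that a graph joining each vertex to one chosen other vertex is 3-colorable.

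**Lemma 8.** *We can delete $\ell=\lfloor\delta u/3\rfloor$ members of $O$ while increasing its cost by $O(\delta)\mathrm{OPT}$.*

**Proof:** Suppose $L$ assigns $n_x$ points to $x$. By the triangle inequality, $\sum n_xd(x,O)\le13\,\mathrm{OPT}$. So the sum of $n_x\Delta_x$ over unanchored $x$ is $O(\mathrm{OPT})$. Color the nearest-neighbor graph of $L$, and delete at least $u/3$ unanchored medians of one color. Their nearest neighbors survive, so the remaining set $L'$ costs $O(\mathrm{OPT})$.

Move each member of $L'$ to its nearest member of $O$. The resulting $O''\subseteq O$ omits at least $u/3$ members, and costs at most $2\,\mathrm{cost}(L')+\mathrm{OPT}$. Delete from $O$ the $\ell$ omitted members whose points are cheapest to assign to $O''$. □

Call the resulting set $O^-$. In this section, $o_j$ is the member of $O^-$ nearest to $j$, $d_j=d(j,o_j)$, and $C_o=\{j:o_j=o\}$.

The *core* of $x\in L$ is the set of points of $X$ within $\Delta_x/8$ of $x$. Let $\hat x$ be the core point with the least total distance to the core, and let $\hat L=\{\hat x:x\in L\}$. The total cost of each core does not increase, and other distances at most double, so $\mathrm{cost}(\hat L)\le2\,\mathrm{cost}(L)$.

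Draw a set $H$ of $u/\delta$ points independently, with probabilities proportional to $d(j,\hat L)$. Put $\hat K=\hat L\cup H$. For $o\in O^-$, define its *proxy* $g(o)$ to be $\hat x$ if $o$ is good with partner $x$, and the nearest member of $\hat K$ otherwise. Let $q_j=d(j,g(o_j))$.

**Lemma 9.** *Every $o\in O^-$ has $d(o,g(o))\le d(o,\hat L)$. With probability at least $1/2$,*
$$\sum_{o\in O^-}\Big(\sum_{j\in C_o}(q_j-2.5\,d_j)\Big)_+=O(\delta)\mathrm{OPT}.\tag{7}$$

**Proof:** Let $o$ be good with partner $x$. Then $d(o,\hat x)\le0.15\Delta_x$, while every other member of $\hat L$ is at least $0.85\Delta_x$ from $o$. This gives the first claim. The core lies in $C_o$, and by Fact 2.1 it has $\sum q_j\le2\sum d_j$. Other points of $C_o$ have $d_j\ge0.1\Delta_x$, so $q_j\le2.5d_j$. Good medians thus contribute nothing to (7).

Now suppose $o$ is not good, and $C_o$ has $m$ points at mean distance $\bar d$. Its contribution is at most $m(d(o,\hat K)-1.5\bar d)_+$, so we may assume $y=d(o,\hat L)>1.5\bar d$. At least $m/5$ points of $C_o$ have $d_j\le1.25\bar d$, and each of these is at least $y/6$ from $\hat L$. If $H$ contains one of them, the contribution vanishes. Its expectation is therefore at most
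$$my\exp\Big(-\frac{u\,my}{30\,\delta\,\mathrm{cost}(\hat L)}\Big)\le\frac{30\,\delta\,\mathrm{cost}(\hat L)}u.$$
Sum over at most $2u$ medians and apply Markov's Inequality. □

**Lemma 10.** *Suppose $\ell\ge16$ and (7) holds. Given $u$ and one further integer $v\le|\hat K|$, we can compute $P\subseteq\hat K$ with $|\hat K\setminus P|=O_\delta(u)$ such that, with probability at least $1/2$, some $O'\subseteq O^-$ satisfies:*

1. *$|P|+|O'|\le k-\ell/2$;*
2. *$\mathrm{cost}(P\cup g(O'))\le(2.5+O(\delta))\mathrm{OPT}$;*
3. *$\sum_j\min(d(j,P),\rho\,d(j,O'))\le(\rho+O(\delta))\mathrm{OPT}$.*

**Proof:** Call a member of $\hat K$ *unclaimed* if it is not a proxy. Good medians have distinct proxies, so at most $w=u/\delta+3u$ members are unclaimed. Assign $X$ to $\hat K$. For $x\in\hat K$, let $\nu(x)$ be the nearest other member. The *removal cost* of $x$ is $d(x,\nu(x))$ times the number of points assigned to $x$.

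*Choice of $P$.* Set aside $H$, and the $w/\delta$ members of $\hat K$ whose assigned points cost the most. Let $m=\lceil32w^2/\ell\rceil=O_\delta(u)$. If fewer than $3m$ members remain, take $P=\emptyset$ and $O'=O^-$, and we are done. Otherwise also set aside the $3m$ remaining members of least removal cost, and call the rest $P_0$. Among those $3m$, choose $m$ of one color, forming a set $G$ disjoint from $\nu(G)$.

Let $v\le w$ be the number of unclaimed members of $P_0$. We cannot identify them, so we will give up $v$ members of $G$ instead. Order $G$ cyclically so that members with the same $\nu(x)$ are consecutive. Let $Q$ be a uniformly random interval of length $v$, and set
$$P=P_0\cup\nu(Q),\qquad O'=\{o\in O^-:g(o)\notin P\cup Q\}.$$

*The count.* The sets $P$ and $Q$ are disjoint, and each claimed member of $P\cup Q$ excludes a different median from $O'$. Since $|Q|=v$, the sum $|P|+|O'|$ is at most $k-\ell$ plus the number of unclaimed members of $Q\cup\nu(Q)$.

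A member of $G$ lies in $Q$ with probability $v/m\le\delta$. A point with $a$ preimages in $G$ lies in $\nu(Q)$ with probability at most $(a+v)/m$. The expected number of unclaimed members of $Q\cup\nu(Q)$ is thus at most $1+2w^2/m\le\ell/8$. The first claim holds with probability at least $3/4$.

*The cost.* Let $Y$ be the set of points assigned to unclaimed members of $P_0$. Because the most expensive members were set aside, these points cost at most $\delta\,\mathrm{cost}(\hat K)$ under $P$.

Suppose $j\in Y$ is assigned to $x$. Then $x\in\hat L$ and $x\ne g(o_j)$. Hence $d(x,\nu(x))\le d(j,x)+q_j$. By Lemma 9, also $d(x,\nu(x))\le2d(x,o_j)\le2d(j,x)+2d_j$. Removal costs in $Q$ are no larger than those in $P_0$, so the total removal cost of $Q$ is at most
$$\sum_{j\in Y}\min(q_j,2d_j)+O(\delta)\mathrm{OPT}.\tag{8}$$

Now consider $j\notin Y$. If $g(o_j)\in P$, then $d(j,P)\le q_j$. If $o_j\in O'$, the point pays at most $q_j$ in the second claim and at most $\rho d_j$ in the third. If $g(o_j)=x\in Q$, then $d(j,P)\le q_j+d(x,\nu(x))$, and we bound the additional term in two cases.

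- For points that $\hat K$ assigns to $x$, the additional terms total at most (8).
- Any other point has $q_j\ge d(x,\nu(x))/2$. These additional terms have expected total at most $2\delta\sum_jq_j$, so they total $O(\delta)\mathrm{OPT}$ with probability at least $3/4$.

Charge (8) to the points of $Y$. Up to $O(\delta)\mathrm{OPT}$, the two costs are then at most $\sum_jq_j$ and $\sum_{o_j\notin O'}q_j+\rho\sum_{o_j\in O'}d_j$. Apply (7), Lemma 8, and $\rho>2.5$. □

**Theorem 2.** *For fixed $\delta>0$ there is a polynomial-time algorithm that, given only $k$ and the distances within $X$, returns a set $K\subseteq X$ of at most $k$ medians. For any $k$-point set $O$ in any metric space containing $X$, with probability at least $1-\delta$,*
$$f^X(K)\le(\rho+\delta)f^X(O).$$

**Proof:** Try all values of $u$ and $v$, and keep the cheapest set of at most $k$ medians found, including $L$. Let $c=O_\delta(1)$ be sufficiently large. There are three cases.

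If $\ell<16$, then $|\hat K|=k+O_\delta(1)$, and we try all $k$-subsets of $\hat K$. One of them contains $g(O^-)$, which suffices by (7).

If $\ell\ge16$ and $u\le c\log s$, compute $P$ and try adding every subset of $\hat K\setminus P$. There are $2^{O_\delta(u)}=s^{O_\delta(1)}$ subsets. Lemma 10(1) and (2) apply.

Otherwise, use Theorem 1 with this $P$, with $\kappa=k-|P|-\lceil\ell/2\rceil$, and with $U=3\,\mathrm{cost}(L)$. Lemma 10 gives $|O'|\le\kappa\le|\hat K\setminus P|=O_\delta(\ell)$. We can therefore use a constant accuracy $\delta'\le\delta$ with $\delta'\kappa\le\ell/4$. For large $c$, the additive term $O_{\delta'}(\log s)$ is also at most $\ell/4$. So $|P\cup F|\le k$, and Lemma 10(3) bounds the cost.

Each case succeeds with probability at least $1/8$. We repeat $O(\log(1/\delta))$ times. □

### 4.7. Combining sampling and clustering

A few very distant points could distort the sample, so we filter them out first. Let
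$$a=\Big\lceil\frac k{\delta\epsilon}\ln\frac k\delta\Big\rceil,\qquad\Lambda=\frac{4a}\delta+\frac{2k}\epsilon,\qquad s_0=\big\lceil c\,k\Lambda\ln(k\Lambda)\big\rceil,$$
where $c=O_\delta(1)$ is sufficiently large.

Algorithm **Filtered-k-Median**

1. Draw independent uniform samples $T_1,T_2,T_3$ from $N$, with replacement, of sizes $a,a,s_0$.
2. Let $\vartheta=\max_{x\in T_2}d(x,T_1)$. Let $X$ consist of the members of $T_3$ within distance $\vartheta$ of $T_1$.
3. Return the medians that Theorem 2 finds for $X$.

**Lemma 11.** *Let $K^*$ be an optimal solution whose clusters all have at least $\epsilon n/k$ points, and let $1\le\alpha\le3$. With probability $1-O(\delta)$, every $K\subseteq X$ with $|K|\le k$ and $f^X(K)\le\alpha f^X(K^*)$ has $f^N(K)\le(\alpha+O(\delta))f^N(K^*)$.*

**Proof:** Let $\mu=f^N(K^*)/n$ and $N'=\{x\in N:d(x,T_1)\le\vartheta\}$. Each of the following holds with probability at least $1-\delta$.

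- $T_1$ meets every optimal cluster.
- $T_2$ contains one of the $\lceil\delta\epsilon n/k\rceil$ points farthest from $T_1$, so that $|N\setminus N'|\le\delta\epsilon n/k$.
- The distances from the members of $T_1$ and $T_2$ to $K^*$ sum to at most $2a\mu/\delta$.

Fix $T_1$ and $T_2$ with these properties. Then $\vartheta\le2a\mu/\delta$, and $d(x,K^*)\le4a\mu/\delta$ on $N'$. Also, $X$ is nonempty with probability at least $1-\delta$.

For a median set $K$, let $Y_K(x)$ equal $d(x,K)$ on $N'$ and $0$ elsewhere, and let $y_K$ be its mean over $N$. Every optimal cluster has at least $\epsilon n/(2k)$ points in $N'$. Averaging the triangle inequality over these points gives
$$d(o,K)\le\frac{2k}\epsilon(y_K+\mu)\quad\text{for all }o\in K^*.\tag{9}$$
Hence $0\le Y_K\le\Lambda(y_K+\mu)$.

Fix $k$ positions of $T_3$, not necessarily distinct, and let $K$ be the set of points drawn there. By Chernoff Bounds, the mean of $Y_K$ over $s_0-k$ other positions is below $y_K-\delta(y_K+\mu)$ with probability at most $\exp(-\delta^2(s_0-k)/(2\Lambda))$. Take a union bound over the $s_0^k$ choices of positions. With probability at least $1-\delta$, all nonempty $K\subseteq X$ of size at most $k$ satisfy
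$$f^X(K)\ge(s_0-k)\big(y_K-\delta(y_K+\mu)\big).$$
The variance of $Y_{K^*}$ is at most $\Lambda\mu^2$. By Chebyshev's Inequality, $f^X(K^*)\le s_0(y_{K^*}+\delta\mu)$ with probability at least $1-\delta$.

For $K$ as in the lemma, these bounds give $y_K\le\alpha y_{K^*}+O(\delta)\mu$. By (9), the points outside $N'$ contribute at most $\mu-y_{K^*}+2\delta(y_K+\mu)$ to $f^N(K)/n$. Adding the two parts proves the lemma. □

**Theorem 3.** *Fix $\delta>0$. Given an instance of metric k-Median on $n$ points in which every cluster of some optimal solution has at least $\epsilon n/k$ points, we can produce, with probability at least $1-\delta$, a*
$$\Big(\frac{12+4\sqrt2}7+\delta\Big)\text{-approximation}$$
*with at most $k$ medians. The algorithm draws $O_\delta(\frac{k^2}\epsilon\log^2\frac{2k}\epsilon)$ points and runs in time $(2k/\epsilon)^{O_\delta(1)}$, independently of $n$ and of the diameter of the data.*

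**Proof:** Apply Theorem 2 with $O=K^*$, and then Lemma 11 with $\alpha=\rho+\delta$. The running time is polynomial in $s_0$. □

## 5. A simpler algorithm

For small $k$, we can replace Step 3 of **Filtered-k-Median** by the standard exhaustive search over subsets of $X$ of size at most $k$. Fact 2.1 and Lemma 11 then give ratio $2+O(\delta)$, in time $s_0^{k+O(1)}$. The remaining gap between $2$ and $\rho$ therefore concerns computation and not the information in the sample.

## 6. Lower bounds

The familiar star example shows that a factor of $2$ is unavoidable, even when $\epsilon=1$. Take $k$ sets of $m=n/k$ points, with distance $4n$ between points of different sets. In each set choose a uniformly random hub, at distance $1$ from the other members. All remaining distances within a set are $2$. The hubs cost $k(m-1)$, and any solution without a hub costs at least $k(2m-3)$.

Suppose an algorithm examines or outputs at most $q$ points. Until it touches a hub, it behaves as it would on the instance with no hubs. So it touches one with probability at most $q/m$. If $q$ is independent of $n$, then with probability $1-o(1)$ its ratio is at least $2-1/(m-1)$.

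## References

Ahmadian, S., Norouzi-Fard, A., Svensson, O., & Ward, J. (2020). Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *SIAM Journal on Computing, 49*.

Anand, A., & Lee, E. (2024). Separating k-median from the supplier version. In *Proc. IPCO*.

Arthur, D., & Vassilvitskii, S. (2007). k-means++: The advantages of careful seeding. In *Proc. SODA*.

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., & Pandit, V. (2001). Local search heuristics for k-median and facility location problems. In *Proc. STOC*.

Buhai, R.-D., et al. (2026). A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172.

Byrka, J., Guo, Y., Hu, Y., Li, S., Wan, C., & Wang, Z. (2026a). k-Clustering via iterative randomized rounding. arXiv:2604.06046.

Byrka, J., et al. (2026b). Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229.

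Chakrabarty, D., Negahbani, M., & Sarkar, A. (2022). Approximation algorithms for continuous clustering and facility location problems. In *Proc. ESA*.

Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C., & Svensson, O. (2025). A (2+ε)-approximation algorithm for metric k-median. In *Proc. STOC*.

Cohen-Addad, V., Karthik C. S., & Lee, E. (2021). On approximability of clustering problems without candidate centers. In *Proc. SODA*.

Cohen-Addad, V., Klein, P. N., & Mathieu, C. (2019). Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM Journal on Computing, 48*.

Czumaj, A., & Sohler, C. (2007). Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures and Algorithms, 30*.

Fichtenberger, H., Lattanzi, S., Norouzi-Fard, A., & Svensson, O. (2021). Consistent k-clustering for general metrics. In *Proc. SODA*.

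Huang, L., Jiang, S. H.-C., & Lou, J. (2023). The power of uniform sampling for k-median. In *Proc. ICML*.

Jain, K., Mahdian, M., Markakis, E., Saberi, A., & Vazirani, V. (2003). Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM, 50*.

Li, S., & Svensson, O. (2016). Approximating k-median via pseudo-approximation. *SIAM Journal on Computing, 45*.

Mettu, R., & Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing, 32*.

Meyerson, A. (2001). Online facility location. In *Proc. FOCS*.

Meyerson, A., O'Callaghan, L., & Plotkin, S. (2004). A k-median algorithm with running time independent of data size. *Machine Learning, 56*, 61–87.

Mishra, N., Oblinger, D., & Pitt, L. (2001). Sublinear time approximate clustering. In *Proc. SODA*.

OpenAI (2026). The approximation threshold for metric k-median. Preprint, github.com/openai/math.
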